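# Replacing the Second-Order Relaxation of a Binary Neural Network Can Take Exponentially Many Precomputed Tautologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite verification of Binary Neural Networks (BNNs) can be tightened by raising the relaxation order or by adding tautologies, that is, redundant constraints. We show that tautologies can be an exponentially inefficient substitute for one more order.

We construct BNNs with $N$ variables and logarithmic depth, together with a set of test points. At these points, the tightened second-order relaxation is exact for every $\|\cdot\|_\infty$ or $\|\cdot\|_2$ radius in $(0,1/2)$. At each such radius, the first-order relaxation returns the trivial bound at all but an exponentially small fraction of the points. This persists after adding any $2^{cN}$ quadratic tautologies chosen before the test point is known, and all quadratic tautologies implied by subnetworks on $cN$ variables. Here $c>0$ is a small constant, and $2^N$ precomputed tautologies would suffice.

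A variant has three hidden layers and a second-order bound within $1/N$ of the optimum. We also separate orders $d$ and $d+1$ for every fixed $d$, when the added inequalities have degree at most $2d$ and scalar multipliers.

## 1 Introduction

A BNN has weights in $\{-1,0,1\}$ and sign activations. It is robust at a test point if no admissible perturbation changes its label. Yang et al. (2025) express this property as a polynomial optimization problem and bound its value by Semidefinite Programming (SDP).

Their theoretical results compare SDP with Linear Programming (LP). The plain first-order bound can be worse than the LP bound. The second-order bound never is, but it is expensive. After splitting each sign constraint and adding two tautologies per neuron, the first-order bound also dominates LP for every affine objective (their Theorems 3.1, A.2.1 and 4.1). In this comparison, a few tautologies do the work of a whole relaxation order.

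How far can this be pushed? One might hope that a longer list of tautologies, computed once for a given network, would recover the second-order bound itself. We prove that the list may have to be exponentially long, even if unlimited time is spent choosing it.

### 1.1 Contribution

- We give networks on which each precomputed quadratic tautology improves the first-order bound at only a $2^{-\Omega(N)}$ fraction of the test points, and these fractions at most add up. At the remaining points the bound is trivial, while the tightened second-order bound is exact. This remains true after adding all quadratic cuts implied by subnetworks on $cN$ variables (Theorem 3.1).
- We prove the same separation between orders $d$ and $d+1$, for fixed $d$ and tautologies of degree at most $2d$ with scalar multipliers. At order one, quadratic constraints have scalar multipliers anyway.
- We give a version with three hidden layers and finely tuned biases (Theorem 3.2). It implies that dominating the plain second-order bound for all affine objectives can require $2^{\Omega(N)}$ quadratic tautologies (Corollary 3.3).

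These are worst-case results about tautologies in the network's own variables.

### 1.2 Related works

**SDP-based verification methods:** The approach goes back to Raghunathan et al. (2018). Batten et al. (2021) and Lan et al. (2022) strengthen it with cuts. Azuma et al. (2026) prove second-order exactness for a class of one-layer ReLU networks. Outside verification, Dümbgen et al. (2024) learn reusable templates of redundant constraints in order to avoid higher orders.

**Limits of relaxations:** Salman et al. (2019) and Mao et al. (2024) establish barriers for single-neuron and multi-neuron relaxations of ReLU networks. The closest separation we know concerns Unique Games. Certain instances defeat the basic SDP strengthened by local constraints (Khot and Saket, 2009; Raghavendra and Steurer, 2009), yet are solved at a constant order (Barak et al., 2012). Our result also covers arbitrary dense inequalities, and it separates consecutive orders.

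Kaibel and Weltge (2015) bound the number of arbitrary linear inequalities needed when there is no semidefinite constraint. The bounds of Lee et al. (2015) and Kothari and Lin (2026) apply to all small SDPs, including the second-order relaxation, so they do not give the separation sought here.

**Techniques we borrow:** Our moment functional follows the parity constructions of Grigoriev (2001) and Schoenebeck (2008). We use a permutation branching program in the sense of Barrington (1989). We split a bit into shares to hide it from a few observations, as in Ishai et al. (2003). The hard function is the generalized inner product of Babai et al. (1992), which Nisan (1993) used against low-degree threshold gates. Lemma A.3 is a bound of that kind, for which we give a direct proof.

### 1.3 Notations and preliminaries

We write $[m]=\{1,\dots,m\}$ and use $\triangle$ for symmetric difference. A *literal* of a $\pm1$ variable $x$ is one of the $0/1$ quantities $(1\pm x)/2$. For a literal $a$, we set $\bar a=1-a$. For an index set $R$, we write $y^R=\prod_{e\in R}y_e$. Implicit constants may depend on the fixed integers $d$ and $k$ below.

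## 2 Main ingredients

### 2.1 Binary Neural Networks

A BNN with $L$ hidden layers computes $\mathbf x_i=\operatorname{sign}(\mathbf W^{[i]}\mathbf x_{i-1}+\mathbf b^{[i]})$ from an input $\mathbf x_0\in\mathbb R^{n_0}$. We collect its $N$ variables in $\mathbf x=(\mathbf x_0,\dots,\mathbf x_L)$.

Consider a neuron with output $x$ and pre-activation $u=\langle\mathbf w,\mathbf x'\rangle+b$, where $|b|<\|\mathbf w\|_1$. Yang et al. (2025) use the *standard* encoding

$$x^2=1,\qquad xu\ge0,\tag{1}$$

and the *tightened* encoding

$$x^2=1,\qquad (x\pm1)u\ge0,\qquad (1\pm x)\big(\|\mathbf w\|_1\mp\langle\mathbf w,\mathbf x'\rangle\big)\ge0.\tag{2}$$

An *execution* is a vector $\mathbf x$ satisfying (1) at every neuron.

### 2.2 Problem formulation

Let $B$ be the $\|\cdot\|_\infty$ or $\|\cdot\|_2$ ball of radius $\varepsilon\in(0,1/2)$ around $\bar{\mathbf x}\in[-1/2,1/2]^{n_0}$. It is encoded by $\varepsilon^2-(x_{0,j}-\bar x_j)^2\ge0$ for all $j$, or by $\varepsilon^2-\|\mathbf x_0-\bar{\mathbf x}\|_2^2\ge0$. For an affine objective $f$, let $\tau$ be its minimum over executions with input in $B$. If $f$ is the score difference of a two-class network, then $\tau>0$ means robustness.

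A linear functional $\Lambda$ on polynomials of degree at most $2d$ is *feasible at order $d$* if:

- $\Lambda(1)=1$, and $\Lambda(\phi^2)\ge0$ whenever $\deg\phi\le d$;
- $\Lambda(g\phi^2)\ge0$ for every constraint $g\ge0$, whenever $\deg\phi\le d-1$;
- $\Lambda((x^2-1)\phi)=0$ for every hidden variable $x$, whenever $\deg\phi\le2d-2$.

Minimizing $\Lambda(f)$ gives $\tau^d$ for (1) and $\tau^d_{\rm tighter}$ for (2).

These values equal their sum-of-squares counterparts. Indeed, a constraint $R^2-\|\mathbf x\|_2^2\ge0$ rules out a duality gap at every order (Josz and Henrion, 2016). For large $R$, that constraint already has a first-order certificate here.

### 2.3 Relaxations with tautologies

The single inequality $f-\tau\ge0$ makes any relaxation exact, but finding it is the verification problem. A lower bound must therefore limit how tautologies depend on the query. We allow two kinds at once.

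**Definition 2.1.** A *precomputed tautology of type $(2d,k)$* is a polynomial $q(\bar{\mathbf x};\mathbf x)$ of degree at most $2d$ in $\mathbf x$ and at most $k$ in $\bar{\mathbf x}$. It must be nonnegative for every $\bar{\mathbf x}\in[-1/2,1/2]^{n_0}$ and every execution with input in the ball around $\bar{\mathbf x}$.

Such a polynomial may depend arbitrarily on the network, $f$ and $\varepsilon$, and its validity need not be efficiently provable. Type $(2,0)$ includes every quadratic inequality valid for all executions.

**Definition 2.2.** A polynomial is an *$s$-local tautology* if it involves only a set $X$ of at most $s$ variables and is nonnegative whenever:

- the input lies in $B$;
- the hidden variables in $X$ are $\pm1$;
- (1) holds at each neuron that belongs to $X$ together with all its inputs.

Local tautologies may depend arbitrarily on the test point. They include triangle inequalities and the convex-hull cuts of small subnetworks.

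For a family $\mathcal T$ of precomputed tautologies, define $\tau^d_{\mathcal T,s}$ by adding to the tightened order-$d$ relaxation the conditions $\Lambda(q)\ge0$, for all $q\in\mathcal T$ and all $s$-local tautologies $q$ of degree at most $2d$. The added inequalities thus have scalar multipliers, while those in (2) keep their full multipliers. The corresponding sparse relaxations are no stronger.

## 3 Comparison of tautologies and higher-order bounds

**Theorem 3.1.** Fix $d\ge1$ and $k\ge0$. There is $c>0$ such that, for infinitely many $N$, there exist a two-class BNN with $N$ variables and a finite nonempty set $\mathcal X$ of test points with the following properties.

The network has depth $O(\log N)$, at most two nonzero weights per neuron, and biases in $\{-1,0,1\}$. Its score difference $f$ takes values $\pm1$. For either norm and every $\varepsilon\in(0,1/2)$:

1. At every point of $\mathcal X$, we have $\tau^{d+1}_{\rm tighter}=\tau=1$.
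2. For every finite family $\mathcal T$ of type $(2d,k)$, we have $\tau^d_{\mathcal T,cN}=-1$ at all but at most a fraction $|\mathcal T|\,2^{-cN}$ of $\mathcal X$.

*Sketch of proof.* A test point encodes a string $t$, which selects a system of parity equations. An attack is a solution of that system. Order $d+1$ refutes the system whenever it is unsolvable.

At order $d$, we construct a feasible functional $\Lambda_t$ with value $-1$. Its moments are low-degree polynomials in $t$, and they come from actual attacks whenever attacks exist. A tautology $q$ therefore gives a low-degree polynomial $t\mapsto\Lambda_t(q)$ that is nonnegative at all solvable $t$. For our systems, any such polynomial is nonnegative almost everywhere. The full proof is in Appendices A.1–A.4. ∎

**Theorem 3.2.** Fix $k\ge0$. There is $c>0$ such that, for infinitely many $N$, there exist a two-class BNN with $N$ variables, three hidden layers and rational biases, and a finite nonempty set $\mathcal X$, with the following properties. The score difference $f$ takes values $\pm1$ on executions. For either norm and every $\varepsilon\in(0,1/2)$:

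1. At every point of $\mathcal X$, we have $\tau=1$ and $\tau^2\ge1-1/N$.
2. For every finite family $\mathcal T$ of type $(2,k)$, we have $\tau^1_{\mathcal T,cN}\le-1$ at all but at most a fraction $|\mathcal T|\,2^{-cN}$ of $\mathcal X$.

We can also fix the input region and vary the objective, as in Theorem 4.1 of Yang et al. (2025).

**Corollary 3.3.** Take the network of Theorem 3.2 with $k=0$, and the input region $[-1,1]^{n_0}$. Let $\mathcal T$ consist of fewer than $2^{cN}$ quadratic inequalities valid on all executions from this region. Then some affine objective has $\tau^1_{\mathcal T,cN}\le-1$ and $\tau^2\ge1/2$.

Appendix A.5 proves both results.

**Remark 3.1 (The exponential rate).** For $\bar{\mathbf x}\in\mathcal X$, let $D_{\bar{\mathbf x}}$ be the affine function counting the control neurons of Section 4 that differ from their values at $\bar{\mathbf x}$. The inequality $f\ge1-2D_{\bar{\mathbf x}}$ holds on all executions. On the ball around $\bar{\mathbf x}$, the inequality $D_{\bar{\mathbf x}}\le0$ is a sum of 2-local tautologies. Hence $|\mathcal X|\le2^N$ precomputed tautologies give exactness throughout $\mathcal X$. For these networks, only the constant $c$ in the exponent can be improved.

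## 4 Construction of the networks

Set $\ell=4d+k+1$ and let $n$ be large. For *control bits* $t\in\{0,1\}^{n\times\ell}$, define

$$\chi(t)=(-1)^{\sum_{i=1}^n t_{i,1}\cdots t_{i,\ell}}.$$

Let $T=2^h$ be the least power of two exceeding $(2\ell-1)n$. In particular, $T>4d$. Fix a cyclic Gray code: an ordering $\Gamma_1,\dots,\Gamma_T$ of the subsets of $[h]$ such that $\Gamma_j\triangle\Gamma_{j+1}=\{\gamma(j)\}$, with indices modulo $T$.

### 4.1 The parity system

The unknowns are *edge bits* $y_e\in\{\pm1\}$ and *selector bits* $r\in\{\pm1\}^h$. A *check* $C$ is an equation $m_C=\sigma_C$, where $m_C$ is a product of two or three unknowns and $\sigma_C=\pm1$. A check may have a *guard*, which is a literal of one control bit. It is *active* if its guard is true or absent.

**Cells.** There are $T$ columns, each containing one cell on each of $\ell$ tracks. A cell has $d$ *wires*. Wire $w$ has three edges, $\mathrm{in}_w$, $\mathrm{mid}_w$ and $\mathrm{out}_w$. The cell also has edges $\rho_1,\dots,\rho_{d-1}$. Writing edges for their bits, its unguarded checks are

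$$A_w:\ \mathrm{in}_w\,\mathrm{mid}_w\,\rho_{w-1}=1,\qquad B_w:\ \mathrm{mid}_w\,\mathrm{out}_w\,\rho_w=1\qquad(w\in[d]),$$

where $\rho_0$ and $\rho_d$ are omitted. Shared edges connect these checks in a path $A_1,B_1,A_2,\dots,B_d$.

**Links.** To *join* a cell in column $j$ to a primed cell in column $j+1$ with sign $\sigma$, add the checks

$$\mathrm{out}_1\,\mathrm{in}'_1\,r_{\gamma(j)}=\sigma,\qquad \mathrm{out}_w\,\mathrm{in}'_w=1\quad(2\le w\le d).$$

Link $j$ consists of the joins from column $j$ to column $j+1$. By default, it joins each track to itself with sign $+1$. For each $i\in[n]$ in turn, we use $2\ell-1$ consecutive links as follows:

1. For $q=1,\dots,\ell-1$, swap tracks $q$ and $q+1$ if $t_{i,q}=1$.
2. Give track $\ell$ the sign $-1$ if $t_{i,\ell}=1$.
3. Repeat the conditional swaps in reverse order.

Each of these links is present in two versions, guarded by the two values of its control bit. The remaining links before link $T$ are default links. Link $T$ joins only track 1 of column $T$ to track 1 of column 1, with sign $+1$.

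For any $t$, shared edges group the active checks into $\ell$ components, called *strands*. Each strand contains one cell per column. One strand, $Z_t$, is closed. The others have free edges at both ends.

In block $i$, the closed strand reaches track $\ell$ exactly when $t_{i,1}=\dots=t_{i,\ell-1}=1$, and it always returns to track 1. Thus

$$\prod_{C\in Z_t}m_C=\prod_{j=1}^Tr_{\gamma(j)}=1,\qquad\prod_{C\in Z_t}\sigma_C=\chi(t).\tag{3}$$

### 4.2 The network of Theorem 3.1

There is one input coordinate for each control, selector and edge bit. The first layer takes the sign of each coordinate, with output $+1$ representing control value 1.

Later neurons are AND gates $\operatorname{sign}(\pm x\pm x'-1)$, OR gates $\operatorname{sign}(\pm x\pm x'+1)$, or copies $\operatorname{sign}(x)$. We name gates by their $0/1$ outputs.

- **Gates attached to a check $C$.** For each satisfying assignment $\alpha$ of the bits of $C$, a chain of AND gates computes $z_{C,\alpha}$. This is the conjunction of the guard, placed first, and the literals specifying $\alpha$. A tree of OR gates computes $P_C$, the disjunction of the $z_{C,\alpha}$ and the negated guard. Absent guards are omitted.
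- **Top gates.** A balanced AND tree computes $P=\bigwedge_CP_C$. Conjoining selector literals one at a time, in a binary tree, gives $p_v=P\wedge[r=v]$ for all $v\in\{\pm1\}^h$. A balanced OR tree computes $\bigvee_vp_v$.

Insert copies so that every neuron reads only the preceding layer. Copies of gates inherit their classification. Each check needs $O(1)$ neurons, the trees need $O(n)$, and carrying $r$ needs $O(\log^2n)$. Hence $N=\Theta(n)$ and the depth is $O(\log N)$.

The two class scores are $0$ and the $\pm1$ output $x_L$ of the last gate, so $f=-x_L$.

Let $\bar{\mathbf x}(t)$ have control coordinates $t_{i,q}-1/2$ and all other coordinates zero. Set

$$\mathcal X=\{\bar{\mathbf x}(t):\chi(t)=-1\}.$$

A perturbation of size less than $1/2$ cannot change a control bit. By (3), some active check fails when $\chi(t)=-1$. Therefore $\tau=1$ on $\mathcal X$.

**Illustration for the case $d=1$:** Each cell carries a single bit, and consecutive cells satisfy $yy'r_{\gamma(j)}=\pm1$. In a random solution, the Gray code makes bits of different cells pairwise independent. Second moments then reveal nothing about the product of signs around the cycle. The second-order relaxation can multiply by $p_v$, which fixes $r$. It then sees a cycle of two-variable equations and detects the contradiction.

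## 5 Conclusion and Future Works

Linearly many tautologies let the first-order relaxation dominate LP. Dominating the second-order relaxation can take exponentially many, already with three hidden layers.

Our constants are small and unoptimized, and we make no claim about trained networks. The results do not cover auxiliary variables or nonlocal cuts generated separately for each query. Two questions remain open: whether one or two hidden layers suffice, and whether Theorem 3.1 holds for $d\ge2$ when low-degree tautologies receive full sum-of-squares multipliers.

## A Theoretical Discussion

### A.1 Products of checks

Among functions of the $\pm1$ variables $(r,y)$, define

$$\mathcal E_i=\operatorname{span}\{r^Sy^R:\ |R|<i,\ \text{ or }\ |R|=i\text{ and }S=\emptyset\}.$$

These spaces are increasing and satisfy $\mathcal E_i\mathcal E_j\subseteq\mathcal E_{i+j}$. The space $\mathcal E_1$ contains every edge bit and every function of $r$. The *columns* of a monomial or check are those containing its edges.

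For a set $U$ of active checks, put $m_U=\prod_{C\in U}m_C$ and $\sigma_U=\prod_{C\in U}\sigma_C$. Let $\partial U$ be the set of edges occurring in $m_U$, that is, those lying in exactly one check of $U$.

**Lemma A.1.**

(a) If $\partial U=\emptyset$, then $U=\emptyset$ or $U=Z_t$.

(b) If $m_U\in\mathcal E_{2d}$, then one of $U$ and $U\triangle Z_t$ consists of checks whose columns are all columns of $m_U$.

*Proof.* (a) The set $U$ is a union of strands without free edges.

(b) Call a column *clean* if it contains no edge of $\partial U$. The checks of a cell in a clean column are either all inside $U$ or all outside. We claim that the clean cells of each open strand are outside $U$, and that the clean cells of $Z_t$ all have the same status.

Suppose this fails on some strand. Along a wire, membership in $U$ changes exactly at edges of $\partial U$, where a missing endpoint counts as outside $U$. Each of the strand's $d$ wires therefore contains at least two edges of $\partial U$. Since $|\partial U|\le2d$, each contains exactly two, and $\partial U$ has no other edges.

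The two edges on wire 1 lie in distinct columns $j$ and $j'$. On an open strand, they lie on opposite sides of a clean cell inside $U$. On the closed strand, they lie in different arcs between two clean cells of opposite status.

On wire 1, the set $U$ contains exactly the checks of an arc between these two edges. The selector factors along the arc multiply to $r^{\Gamma_j\triangle\Gamma_{j'}}\ne1$. By (a) and (3), the other strands contribute the factor 1. So $m_U$ has $2d$ edges and a nontrivial selector factor, contradicting $m_U\in\mathcal E_{2d}$. This proves the claim.

After replacing $U$ by $U\triangle Z_t$ if necessary, $U$ contains no cell check in a clean column. It also contains no link check with an edge in a clean column, since that edge would then belong to $\partial U$. ∎

### A.2 A feasible functional of order $d$

For a monomial $m\in\mathcal E_{2d}$, set $\lambda_t(m)=\sigma_U$ if $m=m_U$ for a set $U$ of active checks whose columns are all columns of $m$. Otherwise set $\lambda_t(m)=0$. Such a set $U$ is unique by Lemma A.1(a), because $Z_t$ meets every column. Extend $\lambda_t$ linearly.

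The value $\lambda_t(m)$ depends only on the links between columns of $m$. It therefore depends on at most $2d$ control bits.

For a column $j$, multiply the sign of one cell check of $Z_t$ in that column by $\chi(t)$. By Lemma A.1(a) and (3), the only linear dependency among the resulting equations is consistent. So they have a solution. Let $\mu_{t,j}$ be the uniform distribution on their solutions.

Under $\mu_{t,j}$, a monomial of the form $m_U$ equals the product of the corresponding signs, and every other monomial has mean zero. Lemma A.1(b) gives

$$\lambda_t(F)=\mathbb E_{\mu_{t,j}}F\qquad\text{if }F\in\mathcal E_{2d}\text{ involves no edge of column }j.\tag{4}$$

We next show that

$$\lambda_t(F^2)\ge0\qquad(F\in\mathcal E_d).\tag{5}$$

The matrix $(\lambda_t(mm'))$, indexed by the monomials of $\mathcal E_d$, has entries in $\{0,\pm1\}$ and unit diagonal. Any three of these monomials jointly miss some column. By (4), if $\lambda_t(mm')=\sigma$ and $\lambda_t(m'm'')=\sigma'$ are nonzero, then $\lambda_t(mm'')=\sigma\sigma'$. Thus the matrix is block diagonal, and each block is the outer product of a sign vector with itself. This proves (5).

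Now define a substitution $\pi_t$ sending each network variable into $\mathcal E_1$.

- Control coordinates, control neurons and their copies take their values at $\bar{\mathbf x}(t)$.
- An edge or selector neuron, and each of its copies, is sent to its bit. Its input coordinate is sent to $\varepsilon/\sqrt{n_0}$ times that bit.
- A gate attached to an inactive check is sent to its constant value.
- A gate attached to an active check $C$ is sent to an affine function of the bits of $C$ that agrees with the gate whenever $C$ holds. For a three-bit check, this function exists and is unique, since the four solutions are affinely independent. For a two-bit check, use the unique such function of the first bit.
- A top gate is sent to the function of $r$ obtained by setting every $P_C$ to 1.

Note that $\pi_t(P_C)=1$ for every $C$, and that the substituted input always lies in $B$. Polynomials of degree at most $i$ are sent into $\mathcal E_i$. We may therefore define $\Lambda_t=\lambda_t\circ\pi_t$.

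**Lemma A.2.**

(a) $\Lambda_t$ is feasible at order $d$ for the tightened problem at $\bar{\mathbf x}(t)$, and $\Lambda_t(f)=-1$. It is nonnegative on all $s$-local tautologies of degree at most $2d$ with $s<T/2$.

(b) If $\chi(t)=1$, then $\Lambda_t$ is an expectation over executions with input in $B$.

(c) For each fixed polynomial $q$ of degree at most $2d$, the function $t\mapsto\Lambda_t(q)$ has degree at most $4d$.

*Proof.* (a) We have $\Lambda_t(1)=1$ and $\pi_t(f)=-1$. Positivity on squares follows from (5).

Each variable is associated with at most two columns: those of its edge or check, if any. Given a set $X$ of fewer than $T/2$ variables, choose a column $j$ associated with none of them. Under $\mu_{t,j}$, every active check to which a variable of $X$ is attached holds. The substituted variables then meet the conditions of Definition 2.2, so (4) proves the claim about local tautologies.

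For a monomial $\phi$ of degree at most $2d-2$, both $\pm(x^2-1)\phi$ are $(2d-1)$-local tautologies. This gives the equality constraints.

Next let $g$ be an inequality in (2). If its neuron is attached to an active check $C$, then $\pi_t(g)$ is a function of the bits of $C$ and is nonnegative whenever $C$ holds. Its square root on those solutions has an affine representative $\psi\in\mathcal E_1$.

In every other case, $\pi_t(g)$ is a nonnegative function of $r$ or of one edge bit. For inactive checks, this uses the fact that the guard comes first in each chain. In these cases $\pi_t(g)=\psi^2$ identically, with $\psi\in\mathcal E_1$.

For each monomial $m\in\mathcal E_{2d-2}$, apply (4) with $j$ outside the columns of $m$ and of $C$, if there is one. This gives $\lambda_t((\pi_t(g)-\psi^2)m)=0$. Hence, for $\deg\phi\le d-1$,

$$\Lambda_t(g\phi^2)=\lambda_t\big((\psi\,\pi_t(\phi))^2\big)\ge0.$$

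Finally, the constraints defining $B$ are sent to nonnegative constants.

(b) If $\chi(t)=1$, all the $\mu_{t,j}$ equal the uniform distribution on solutions of the original system. Applying (4) to each monomial shows that $\lambda_t$ is its expectation on all of $\mathcal E_{2d}$. At every solution, $\pi_t$ produces an execution.

(c) Each substituted variable is a combination of monomials of $\mathcal E_1$, with coefficients depending on at most one control bit. A product of at most $2d$ variables therefore has coefficients of degree at most $2d$ in $t$. Each $\lambda_t(m)$ contributes degree at most $2d$ more. ∎

### A.3 One tautology helps at few test points

**Lemma A.3.** Let $F$ be a polynomial of degree less than $\ell$ on $\{0,1\}^{n\times\ell}$. If $F(t)\ge0$ whenever $\chi(t)=1$, then, for uniform $t$,

$$\Pr[F(t)<0]\le\sqrt2\,e^{-2n/8^\ell}.$$

*Proof.* Split $t$ into the $\ell$ groups $t^q=(t_{i,q})_{i\in[n]}$. Draw two independent uniform values $t^{q,0},t^{q,1}$ for each group. For $\omega\in\{0,1\}^\ell$, put $t_\omega=(t^{1,\omega_1},\dots,t^{\ell,\omega_\ell})$.

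The box norm is defined by $\|\phi\|_\square^{2^\ell}=\mathbb E\prod_\omega\phi(t_\omega)$. The Gowers–Cauchy–Schwarz inequality (Green and Tao, 2010, Appendix B) states that, for real functions $\phi_\omega$,

$$\Big|\mathbb E\prod_\omega\phi_\omega(t_\omega)\Big|\le\prod_\omega\|\phi_\omega\|_\square.$$

In particular, $|\mathbb E\phi|\le\|\phi\|_\square\le\|\phi\|_\infty$.

Every monomial of $F$ misses a group, so $\sum_\omega(-1)^{|\omega|}F(t_\omega)=0$. It is therefore impossible to have $F<0$ at all even corners and $\chi=1$ at all odd corners. With $I$ the indicator of $F<0$, this says

$$\prod_{|\omega|\text{ even}}I(t_\omega)\prod_{|\omega|\text{ odd}}\big(1+\chi(t_\omega)\big)=0.$$

Expand the second product and take expectations. The term without $\chi$ is at least $\|I\|_\square^{2^\ell}\ge(\mathbb EI)^{2^\ell}$. There are fewer than $2^{2^{\ell-1}}$ other terms, each at most $\|\chi\|_\square$ in absolute value. Moreover,

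$$\|\chi\|_\square^{2^\ell}=\mathbb E(-1)^{\sum_i\prod_q(t_i^{q,0}+t_i^{q,1})}=(1-2^{1-\ell})^n.$$

Thus $\mathbb EI\le\sqrt2\,(1-2^{1-\ell})^{n/4^\ell}$, which implies the claim. ∎

*Proof of Theorem 3.1(2).* For $q\in\mathcal T$, set $F(t)=\Lambda_t(q(\bar{\mathbf x}(t);\cdot))$. By Lemma A.2, $F$ has degree at most $4d+k<\ell$ and is nonnegative when $\chi(t)=1$.

Since $\mathbb E\chi=(1-2^{1-\ell})^n$, at least a third of all strings have $\chi=-1$ when $n$ is large. By Lemma A.3, $\Lambda_t$ violates $q$ on at most a fraction $5e^{-2n/8^\ell}$ of $\mathcal X$.

As $N=\Theta(n)$, we can choose $c>0$ so that, for large $n$, this fraction is at most $2^{-cN}$ and $cN<T/2$. Take a union bound over $\mathcal T$. At every remaining point, $\Lambda_t$ satisfies all constraints and has value $-1$. No feasible functional has a smaller value, since $\Lambda((1-x_L)^2)\ge0$. ∎

### A.4 Bounds from the relaxation of order $d+1$

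*Proof of Theorem 3.1(1).* Let $\chi(t)=-1$, and let $\Lambda$ be feasible at order $d+1$ for the tightened problem. We compute modulo the equations $x^2=1$.

**Null polynomials.** Call a polynomial $g$ in the hidden variables *null* if $\deg g\le d+1$ and $\Lambda(g^2)=0$. Null polynomials form a vector space. For null $g$ and any polynomial $\phi$ in the hidden variables,

$$\Lambda(g\phi)=0\qquad\text{if }\deg g+\deg\phi\le2d+2.\tag{6}$$

To see this, factor a monomial $\phi$ as $\phi_1\phi_2$, with $\deg g+\deg\phi_1\le d+1$ and $\deg\phi_2\le d+1$. Then $\Lambda((g\phi_1)^2)=\Lambda(g^2)=0$, and Cauchy–Schwarz applies.

A product of two literals is idempotent. Its value under $\Lambda$ is thus nonnegative, and is zero exactly when the product is null. Write $a\preceq b$ if $a\bar b$ is null. This relation is transitive, by (6) and the identity $a\bar z=(a\bar b)\bar z+(b\bar z)a$. Consequently, if $z\preceq a$ and $z'\preceq\bar a$, then $zz'$ is null.

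**(i) AND gates.** If $z=a\wedge b$, then $z\preceq a$ and $z\preceq b$.

Indeed, (2) contains a positive multiple of $g=z(\tfrac12-\bar a-\bar b)$. Since

$$(\bar a-\bar b)^2g=-\tfrac12\big(z(\bar a-\bar b)\big)^2,$$

the polynomial $z(\bar a-\bar b)$ is null. By (6), $\Lambda(z\bar a\bar b)=\Lambda(z\bar a)$. Hence $0\le\Lambda(\bar a^2g)=-\tfrac32\Lambda(z\bar a)$, so $z\preceq a$. The case of $b$ is symmetric.

**(ii) OR gates and copies.** Let $z=a\vee b$ with $ab$ null, and put $S=a+b$. For a copy of $a$, put $S=a$. In both cases $z-S$ is null.

Indeed, $S^2-S$ is null, so (2) and (6) give

$$0\le\Lambda\Big((1-S)^2z(S-\tfrac12)+S^2(z-1)(S-\tfrac12)\Big)=-\tfrac12\Lambda\big((z-S)^2\big).$$

We may therefore identify copies with their originals. By induction, if the leaves of an OR tree have pairwise null products, then its root minus the sum of its leaves is null.

**(iii) Control neurons.** Let $\xi$ be a control coordinate, centered at $1/2$ without loss of generality. Let $a$ be the literal saying that its neuron equals $-1$. Then (2) gives $\Lambda(a\xi)\le0$. Multiply the ball constraint by $a^2$, and discard the other squares in the Euclidean case. We obtain

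$$\varepsilon^2\Lambda(a)\ge\Lambda\big(a(\xi-\tfrac12)^2\big)=\Lambda\big((a\xi)^2\big)-\Lambda(a\xi)+\tfrac14\Lambda(a)\ge\tfrac14\Lambda(a).$$

Since $\varepsilon<1/2$, the literal $a$ is null.

**(iv) Active checks.** Fix $v\in\{\pm1\}^h$ and write $p=p_v$. By (i), $p\preceq P_C$ for every $C$, and $p\preceq[r_i=v_i]$ for every $i$.

By (i), the leaves of the OR tree for $C$ have pairwise null products. By (ii) and (iii), $P_C-\sum_\alpha z_{C,\alpha}$ is then null for every active $C$.

Substituting $r=v$ turns $C$ into an equation $y^{\partial C}=\sigma_C^v$ on at most $d+1$ edges. Put $E_C=1-\sigma_C^vy^{\partial C}$. Since $d+3\le2d+2$, property (6) gives

$$\Lambda(pE_C)=\Lambda(pP_CE_C)=\sum_\alpha\Lambda(pz_{C,\alpha}E_C)=0.\tag{7}$$

For the last equality, consider each $\alpha$. If $\alpha$ disagrees with $v$, then $pz_{C,\alpha}$ is null. Otherwise, the null polynomials $z_{C,\alpha}(y_e-\alpha_e)$ let us replace the edge bits by their values in $\alpha$, one at a time. This turns $E_C$ into zero.

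**(v) Going around the closed strand.** On polynomials of degree at most $d$, use the seminorm $\|\phi\|_p^2=\Lambda((p\phi)^2)$. For monomials $M,M'$ of degree at most $d$ and a sign $\sigma$,

$$\|M-\sigma M'\|_p^2=2\Lambda\big(p(1-\sigma MM')\big).\tag{8}$$

A *front* is a product of $d$ edge bits, one from each wire of $Z_t$. Start with the product $M_0$ of the incoming edges of a cell. Move the front across $A_1$, then across the pairs $(B_w,A_{w+1})$ for $w=1,\dots,d-1$, then across $B_d$, and then across the $d$ link checks.

When a move from $M$ to $M'$ crosses a single check $C$, we have $MM'=y^{\partial C}$. So $\|M-\sigma_C^vM'\|_p=0$ by (7) and (8).

A move across a pair occurs only if $d\ge2$. Put $m_1=\mathrm{mid}_w\mathrm{out}_w$ and $m_2=\mathrm{in}_{w+1}\mathrm{mid}_{w+1}$. By (7) and (8), $\|m_1-\rho_w\|_p=\|m_2-\rho_w\|_p=0$, and so $\|m_1-m_2\|_p=0$. Since $MM'=m_1m_2$, equation (8) gives $\|M-M'\|_p=0$.

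After a full turn, the accumulated sign is $\chi(t)=-1$ by (3). Thus $4\Lambda(p)=\|2M_0\|_p^2=0$.

Every $p_v$ is therefore null. By (ii), so is the $0/1$ output of the final OR gate. Hence $\Lambda(f)=1$. ∎

### A.5 Three hidden layers

*Proof of Theorem 3.2.* Use the parity system with $d=1$, and keep the first layer and the set $\mathcal X$. Let $K$ be the number of active checks, which does not depend on $t$. Put $\delta=N^{-20}$.

In the second layer, compute each $z_{C,\alpha}$ by one neuron with pre-activation $2(\delta-\sum_a\bar a)$. Here $a$ ranges over the literals of the conjunction.

Let $Z_{C,v}$ be the sum of the two neurons $z_{C,\alpha}$ whose assignments agree with $r=v$. In the third layer, give $p_v$ the pre-activation

$$2\Big(\sum_CZ_{C,v}-K+\delta\Big).$$

In $\pm1$ variables, all weights are in $\{-1,0,1\}$ and all biases satisfy $|b|<\|\mathbf w\|_1$. The neuron $p_v$ fires exactly when all active checks hold and $r=v$. Set $f=1-2\sum_vp_v$. Then $N=\Theta(n)$, the objective is $\pm1$ on executions, and $\tau=1$ on $\mathcal X$.

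**First order.** Define $\pi_t$ as before, with $z_{C,\alpha}$ attached to $C$ and $\pi_t(p_v)=[r=v]$. The image of $Z_{C,v}$ is $0$ for inactive $C$. For active $C$, it is $[r_i=v_i]$ if $C$ contains $r_i$, and $1$ if $C$ contains no selector bit.

The constraints (2) of $p_v$ are therefore sent to nonnegative functions of $r$. The constraints of the other neurons are 5-local tautologies. All multipliers are scalars, so the remaining arguments of Lemma A.2 and Appendix A.3 apply unchanged. This proves part 2.

**Second order.** Let $\Lambda$ be feasible at order two for the standard encoding, at a point of $\mathcal X$. Write $\|\phi\|^2=\Lambda(\phi^2)$.

Multiplying $xu\ge0$ by the squares of the literals of $x$ gives $\Lambda((x\pm1)u)\ge0$. Thus step (iii) of Appendix A.4 still applies. For each second-layer neuron $z$, we also get

$$\sum_a\|z\bar a\|^2\le\delta\Lambda(z)\le\delta.\tag{9}$$

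If the check is inactive, its guard $a$ is null. Then (9) gives $\Lambda(z)\le\delta\Lambda(z)$, so $z$ is null. The constraint of $p=p_v$ now yields

$$\sum_{C\text{ active}}\Lambda\big(p(1-Z_{C,v})\big)\le\delta.\tag{10}$$

For active $C$, write $Z_{C,v}=z+z'$. Some literal $a$ occurs in the conjunction $z$ while $\bar a$ occurs in $z'$. By (9) and Cauchy–Schwarz,

$$\Lambda(pzz')=\Lambda(z\bar a\cdot pz')+\Lambda(z'a\cdot pz)\le2\sqrt\delta.$$

Since $(1-Z_{C,v})^2=1-Z_{C,v}+2zz'$, inequality (10) gives

$$\sum_{C\text{ active}}\|p(1-Z_{C,v})\|^2\le5K\sqrt\delta.$$

Let $e,e'$ be the edges of $C$, and put $\Delta_C=y_e-\sigma_C^vy_{e'}$. By (9), $\|Z_{C,v}\Delta_C\|\le8\sqrt\delta$. Also $\|\Delta_C^2\|\le4$ and $\|p\Delta_C\|\le2$. Therefore

$$\|p\Delta_C\|^2=\Lambda\big(p(1-Z_{C,v})\cdot\Delta_C^2\big)+\Lambda\big(Z_{C,v}\Delta_C\cdot p\Delta_C\big)\le4\sqrt{5K}\,\delta^{1/4}+16\sqrt\delta\le25\sqrt K\,\delta^{1/4}.$$

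The signs around $Z_t$ multiply to $-1$, so the triangle inequality gives

$$2\sqrt{\Lambda(p)}\le\sum_{C\in Z_t}\|p\Delta_C\|\le5K^{5/4}\delta^{1/8}.$$

Sum over the $T$ values of $v$, and use $K,T\le N$. For large $N$,

$$\Lambda(f)\ge1-13N^{7/2}\delta^{1/4}\ge1-1/N.\qquad∎$$

*Proof of Corollary 3.3.* Construct the functionals $\Lambda_t$ with $\varepsilon=1/4$. They also satisfy the constraints and the $cN$-local tautologies for the region $[-1,1]^{n_0}$. Since $|\mathcal T|<2^{cN}$, the union bound above gives a string $t$ with $\chi(t)=-1$ for which $\Lambda_t$ satisfies all of $\mathcal T$.

Let $D$ be the sum of the first-layer control literals that disagree with $t$. Consider the affine objective $f+\kappa D$. Since $\Lambda_t(D)=0$, its first-order bound is at most $-1$ for every $\kappa$.

Now restrict second-order functionals to the hidden variables, and keep only the constraints involving those variables. The resulting set is compact, since every moment lies in $[-1,1]$. On this set $\Lambda(D)\ge0$.

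The preceding proof used the input region only to show that the summands of $D$ are null. Hence $\Lambda(D)=0$ implies $\Lambda(f)\ge1-1/N>1/2$. It follows that $\Lambda(D)$ is bounded away from zero on the compact subset where $\Lambda(f)\le1/2$. For sufficiently large $\kappa$, every feasible functional therefore satisfies $\Lambda(f+\kappa D)\ge1/2$. ∎
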